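\documentclass{amsart}
\usepackage{amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\Disc}{\mathbb{D}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Discrepancy of localized DPPs]{Sharp discrepancy asymptotics for localized determinantal point processes and a Gumbel law for the projective ensemble}
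\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $L^\infty$ ball discrepancy of projection determinantal point processes of constant intensity on compact, connected two-point homogeneous spaces of dimension $D\geq2$, assuming that the kernel is localized at scale $N^{-1/D}$. This class contains the projective ensemble and jittered sampling, but not the harmonic ensemble. We show that the discrepancy is asymptotic in probability to a deterministic quantity of order $(N^{1-1/D}\log N)^{1/2}$, computed from the variances of the counts in balls. If these variances obey a surface law and the space is not a real projective space, we prove a Gumbel limit law. This applies to the projective ensemble on $\CP^d$ for every $d$. In particular, the discrepancy of the spherical ensemble is $(0.9199\ldots+o(1))N^{1/4}\sqrt{\log N}$. This is smaller than that of every jittered sampling of $\S^2$ with equal-area cells of diameter $O(N^{-1/2})$. On $\CP^d$ with $d\geq4$, by contrast, a suitable jittered sampling does better than the projective ensemble.
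\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Discrepancy}

Let $\Omega$ be a compact, connected two-point homogeneous space of real dimension $D\geq2$. Thus $\Omega$ is a sphere, a real, complex or quaternionic projective space, or the Cayley plane. Projective lines are counted as spheres. We write $\ell$ for the diameter of $\Omega$, $|\Omega|$ for its Riemannian volume, and $\vol$ for the invariant probability measure. Given $N$ points, let $N_A$ be the number of them in a set $A$. Their \emph{discrepancy} is
\[
\Disc=\sup_{x\in\Omega,\ r>0}\bigl|N_{B(x,r)}-N\vol(B(x,r))\bigr|.
\]

Every configuration satisfies $\Disc\geq c(N^{1-1/D})^{1/2}$. This is due to Beck for spheres \cite{BeckChen} and to Skriganov in general \cite{Skriganov}. In the other direction, Beck's jittered sampling gives
\begin{equation}\label{eq:beck}
\Disc=O\bigl((N^{1-1/D}\log N)^{1/2}\bigr)
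\end{equation}
with high probability; see \cite{BeckChen,BCCGT}. Determinantal point processes (\textsc{dpp}s) are an alternative that needs no partition of the space. Alishahi and Zamani \cite{AZ} proved \eqref{eq:beck} for the spherical ensemble. Beltr\'an, Etayo, Gigante, L\'opez-G\'omez and Matzke \cite{BEGLM} proved it for the projective ensemble on $\CP^d$, as a consequence of a general upper bound in terms of $\sup_A\Var(N_A)$. For the harmonic ensemble, the bounds in \cite{BMO,BEGLM} have one more factor $\sqrt{\log N}$. The expected $L^2$ discrepancy of such processes is studied in \cite{BGM}.

The $L^\infty$ estimates just quoted are upper bounds with unspecified constants. They do not say how large the discrepancy of a sample really is, or whether a \textsc{dpp} is a better choice than jittered sampling. In this paper we find the exact asymptotics and the limit distribution, and use them to compare the two constructions. Our results concern random configurations. They do not decide whether the logarithm in \eqref{eq:beck} can be removed for the best configuration.

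\subsection{Determinantal point processes}

Let $\varphi_1,\dots,\varphi_N$ be orthonormal in $L^2(\Omega,\vol)$ and put $K(x,y)=\sum_i\varphi_i(x)\overline{\varphi_i(y)}$. The \emph{projection \textsc{dpp}} with kernel $K$ consists of $N$ random points with joint density $\det(K(x_i,x_j))/N!$; see \cite[Chapter 4]{HKPV}. We always consider a sequence of such processes, with $N$ tending to infinity along some set of integers. Put
\[
h=(|\Omega|/N)^{1/D},\qquad a(r)=\frac{\dd}{\dd r}\vol(B(x,r)).
\]
The function $a$ is a constant multiple of $\sin^{D-1}(\pi r/2\ell)\cos^{m-1}(\pi r/2\ell)$. Here $m=D$ for spheres, and otherwise $m\in\{1,2,4,8\}$ is the real dimension of a projective line. If $\Omega$ is not a real projective space, then $a$ vanishes at $0$ and $\ell$, and has a unique maximum point $r_*$, at which $a''(r_*)<0$.

\begin{definition}
A projection \textsc{dpp} is \emph{localized} if $K(x,x)=N$ for all $x$ and there are constants $C,\gamma>0$, independent of $N$, such that
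\begin{equation}\label{eq:loc}
\int_{\dist(x,y)\geq w}|K(x,y)|^2\dd y\leq CN(1+w/h)^{-1-\gamma}\qquad(x\in\Omega,\ w\geq0).
\end{equation}
It obeys the \emph{surface law} with coefficient $\beta>0$ if
\begin{equation}\label{eq:surface}
\Var(N_{B(x,r)})=\beta Nh\bigl(a(r)+o(1/\log N)\bigr),
\end{equation}
uniformly for $x\in\Omega$ and $r$ in compact subsets of $(0,\ell)$.
\end{definition}

We do not assume invariance under isometries. The harmonic ensemble corresponds to the excluded endpoint $\gamma=0$ and is not treated here. We have two examples in mind.

\subsubsection{The projective ensemble}
This is the \textsc{dpp} on $\CP^d$ given by the homogeneous polynomials of degree $L$ \cite{BE}. Here $D=2d$, $\ell=\pi/2$, $|\Omega|=\pi^d/d!$ and
\[
N=\binom{L+d}{d},\qquad |K(x,y)|=N\cos^L\dist(x,y).
\]
For $d=1$ it is the spherical ensemble.

\subsubsection{Jittered sampling}
Partition $\Omega$ into $N$ cells of volume $1/N$ and diameter $O(h)$, and choose a uniform point in each cell independently. This is the \textsc{dpp} whose kernel is $N$ when $x$ and $y$ lie in the same cell, and $0$ otherwise. It is clearly localized.

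\subsection{Main results}

Our first theorem shows that, for a localized process, the variances determine the discrepancy to leading order.

\begin{theorem}\label{th:lln}
Consider a localized \textsc{dpp} on $\Omega$. For large $N$ there is a unique $u_N>0$ such that
\[
N^{1+1/D}\int_\Omega\int_0^\ell\exp\Bigl(-\frac{u_N^2}{2\Var(N_{B(x,r)})}\Bigr)\dd r\dd x=1.
\]
It satisfies $u_N\asymp(N^{1-1/D}\log N)^{1/2}$ and, with probability tending to one,
\[
\Disc=u_N\Bigl(1+O\Bigl(\frac{\log\log N}{\log N}\Bigr)\Bigr).
\]
\end{theorem}

The limit law involves a constant of Pickands type. For $z=(\xi,\tau)\in\R^D\times\R$, let $\|z\|$ be the mean of $|\tau+\xi\cdot\theta|$ over $\theta\in\S^{D-1}$. Since this is an $L^1$ norm, there is a continuous centered Gaussian field $W$ on $\R^{D+1}$ with $W(0)=0$ and $\Var(W(z)-W(z'))=\|z-z'\|$. Let $\mathcal E$ be an independent exponential variable of mean one, and set
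\begin{equation}\label{eq:H}
\mathcal V=\operatorname{Leb}\{z:\mathcal E+W(z)-\|z\|/2>0\},\qquad \mathcal H_D=\E(1/\mathcal V).
\end{equation}

\begin{theorem}\label{th:gumbel}
Suppose that $\Omega$ is not a real projective space. Consider a localized \textsc{dpp} on $\Omega$ that obeys the surface law with coefficient $\beta$, and put $\sigma_*^2=\beta Nh\,a(r_*)$. Then $0<\mathcal H_D<\infty$ and, for every $y\in\R$,
\[
\Prob\Bigl(\frac{\Disc^2}{2\sigma_*^2}\leq\Bigl(1+\frac1D\Bigr)\log N+D\log\log N+y\Bigr)\longrightarrow\exp\bigl(-\kappa\mathcal H_De^{-y}\bigr).
\]
Here, with $\omega=1$ for spheres and $\omega=2$ otherwise,
\[
\kappa=\frac{\omega\,(2+2/D)^D}{\beta^{D+1}|\Omega|^{1/D}}\Bigl(\frac{2a(r_*)}{|a''(r_*)|}\Bigr)^{1/2}.
\]
\end{theorem}

The fluctuations of $\Disc$ are therefore smaller than $\Disc$ itself by a factor of order $\log N$. To apply the theorem, it remains to verify the surface law.

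\begin{theorem}\label{th:proj}
For every $d\geq1$, the projective ensemble on $\CP^d$ is localized and obeys the surface law with $\beta=1/(2\pi)$.
\end{theorem}

On $\CP^d$ we have $a(r)=D\sin^{D-1}r\cos r$ and $\sin^2r_*=1-1/D$. Substituting these values gives the following.

\begin{corollary}\label{cor:proj}
The projective ensemble satisfies the limit law of Theorem \ref{th:gumbel} with
\[
\sigma_*^2=\frac{\sqrt D\,(1-1/D)^{(D-1)/2}}{2\sqrt\pi\,(d!)^{1/D}}\,N^{1-1/D}.
\]
In particular, for the spherical ensemble,
\[
\Prob\Bigl(\sqrt{\pi/N}\;\Disc^2\leq\tfrac32\log N+2\log\log N+y\Bigr)\longrightarrow\exp\bigl(-36\sqrt2\,\pi^{5/2}\mathcal H_2\,e^{-y}\bigr),
\]
and $\Disc/(N^{1/4}\sqrt{\log N})\to(3/(2\sqrt\pi))^{1/2}=0.9199\ldots$ in probability.
\end{corollary}

Proposition \ref{prop:jitter} below provides jittered samplings that obey the surface law on every $\Omega$. So Theorem \ref{th:gumbel} has examples on all the spaces that it covers. The comparison between the two constructions turns out to depend on the dimension.

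\begin{theorem}\label{th:compare}
\leavevmode
\begin{enumerate}
\item For every jittered sampling of $\S^2$ and every $\varepsilon>0$, with probability tending to one,
\[
\frac{\Disc}{N^{1/4}\sqrt{\log N}}\geq\Bigl(\frac{128}{15\pi^2}\Bigr)^{1/2}-\varepsilon=0.9298\ldots-\varepsilon.
\]
\item For every $d\geq4$ there is a jittered sampling of $\CP^d$ whose discrepancy, divided by that of the projective ensemble with the same $N$, converges in probability to a constant smaller than one.
\end{enumerate}
\end{theorem}

We leave the comparison open for $d=2$ and $d=3$.

The passage to finite families of balls is as in \cite{BeckChen,BEGLM}. The analysis of clusters of high values follows ideas of Pickands \cite{Pickands}, Berman \cite{Berman} and Aldous \cite{Aldous}; see also \cite{ChanLai} for asymptotically Gaussian fields. The determinantal structure enters through an estimate for complex exponential moments, related to those of Soshnikov \cite{Soshnikov} and Breuer and Duits \cite{BD}. It allows us to condition on several balls having polynomially unlikely counts.

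Section \ref{sec:gauss} contains these Gaussian estimates. Theorems \ref{th:lln} and \ref{th:gumbel} are proved in Sections \ref{sec:lln} and \ref{sec:gumbel}. Sections \ref{sec:proj} and \ref{sec:jitter} treat the projective ensemble and jittered sampling.

\section{Gaussian estimates for localized \textsc{dpp}s}\label{sec:gauss}

Fix a localized \textsc{dpp} and put $S=Nh\asymp N^{1-1/D}$. We always take $N$ large. The letters $c$ and $C$ denote positive constants independent of $N$. For bounded functions $f,g$ on $\Omega$, define $X(f)=\sum_jf(x_j)-N\int f$ and
\[
Q(f,g)=\frac12\iint|K(y,y')|^2\,(f(y)-f(y'))(g(y)-g(y'))\dd y\dd y',\qquad V(f)=Q(f,\bar f).
\]
For real $f$ and $g$, $Q(f,g)$ is the covariance of $X(f)$ and $X(g)$. Note that $|K|\leq N$ and $\int|K(y,y')|^2\dd y'=N$. Hence
\begin{equation}\label{eq:L1}
|Q(f,g)|\leq2N\|f\|_\infty\|g\|_1.
\end{equation}

\begin{lemma}\label{lem:laplace}
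If $f$ is complex valued and $\|f\|_\infty\leq1/10$, then
\[
\E e^{X(f)}=\exp\bigl(\tfrac12Q(f,f)+O(\|f\|_\infty V(f))\bigr),
\]
with an absolute implied constant.
\end{lemma}

\begin{proof}
Let $P$ be the projection with kernel $K$. For $0\leq s\leq1$, let $G_s$ be the restriction of $Pe^{sf}$ to the range of $P$. Then $\E e^{s\sum_jf(x_j)}=\det G_s$ and $\|G_s-I\|<0.11$. Put $\psi(s)=\log\det G_s$ and
\[
P_s=e^{sf/2}G_s^{-1}Pe^{sf/2},\qquad C_s=[f,P_s].
\]
The operator $P_s$ is idempotent, has norm at most $2$, and satisfies $P_s'=\frac12[C_s,P_s]$. Differentiation gives
\[
\psi'(s)=\tr(fP_s),\qquad \psi''(s)=-\tfrac12\tr(C_s^2).
\]
In the Hilbert--Schmidt norm, $\|C_0\|^2=2V(f)$ and $\|C_s'\|=\|[f,P_s']\|\leq4\|f\|_\infty\|C_s\|$. By Gronwall's inequality, $\|C_s-C_0\|\leq C\|f\|_\infty\|C_0\|$. Therefore $\psi''(s)=Q(f,f)+O(\|f\|_\infty V(f))$. Since $\psi(0)=0$ and $\psi'(0)=N\int f$, the lemma follows.
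\end{proof}

Suppose that $f$ is real, $\|f\|_\infty\leq2$ and $V(f)\leq v$, where $v\geq(\log N)^4$. Applying the lemma to $zf/v$ gives
\begin{equation}\label{eq:chernoff}
\Prob(X(f)\geq z)\leq2e^{-z^2/(2v)}\qquad\text{for }0\leq z\leq C\sqrt{v\log N}.
\end{equation}

\subsection*{Signed balls}
Let $T$ be the set of triples $t=(x,r,\varsigma)$ with $x\in\Omega$, $-\ell\leq r\leq2\ell$ and $\varsigma=\pm1$. Balls of nonpositive radius are empty. On spheres we allow only $\varsigma=1$, because the complement of a cap is a cap. Put
\[
\chi_t=\varsigma\one_{B(x,r)},\qquad X_t=X(\chi_t),\qquad \sigma_t^2=V(\chi_t).
\]
Then $\Disc=\sup_{t\in T}X_t$. Let $\bar t=(-x,\ell-r,1)$ on spheres and $\bar t=(x,r,-\varsigma)$ otherwise, so that $X_{\bar t}=-X_t$ almost surely. For $s=(x',r',\varsigma')$, let $|t-s|=\dist(x,x')+|r-r'|$ if the signs agree, and $|t-s|=\infty$ if they do not. Finally, put
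\[
\delta(t,s)=\min(|t-s|,|t-\bar s|),\qquad U_t(w)=\{y:|\dist(x,y)-r|\leq w\}.
\]

An \emph{$\eta$-net} is a maximal $\eta$-separated subset of $T$. It has $O(\eta^{-D-1})$ elements. Since $a$ is bounded, $\|\chi_t-\chi_s\|_1\leq C|t-s|$. If $0\leq r\leq\ell$, choosing net points within $\eta$ of $(x,r\pm\eta,\varsigma)$ yields $s_-,s_+$ within $2\eta$ of $t$ with $\chi_{s_-}\leq\chi_t\leq\chi_{s_+}$. Consequently,
\begin{equation}\label{eq:bracket}
X_{s_-}-CN\eta\leq X_t\leq X_{s_+}+CN\eta.
\end{equation}

\begin{lemma}\label{lem:cov}
Fix $c_0>0$ and let $T_0=\{t:\sigma_t^2\geq c_0S\}$.
\begin{enumerate}
\item Uniformly for $0\leq r\leq\ell$, we have $\sigma_t^2\leq CS(a(r)+o(1))$.
\item The quantities $V(\chi_s-\chi_{s'})$, $|Q(\chi_t,\chi_s-\chi_{s'})|$ and $|\sigma_s^2-\sigma_{s'}^2|$ are at most $CN|s-s'|$.
\item For $t,s\in T_0$, we have $|Q(\chi_t,\chi_s)|\leq CS\,(h/\delta(t,s))^{c}$.
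\end{enumerate}
\end{lemma}

\begin{proof}
With $A=B(x,r)$, condition \eqref{eq:loc} gives
\[
\sigma_t^2=\int_A\int_{A^c}|K|^2\leq CN\int_0^ra(\varrho)\bigl(1+(r-\varrho)/h\bigr)^{-1-\gamma}\dd\varrho.
\]
This proves (1), and (2) follows from \eqref{eq:L1}.

For (3), write $\delta=\delta(t,s)$. We claim that
\begin{equation}\label{eq:shells}
\vol(U_t(w)\cap U_s(w))\leq Cw(w/\delta)^{1/4}.
\end{equation}
We may assume that $w\leq c\delta$. By (1), the radii $r,r'$ stay away from $0$, and also from $\ell$ unless $\Omega=\RP^D$. Normalize the metric so that $\ell=\pi$ for spheres and $\ell=\pi/2$ otherwise. Let $e=\dist(x,x')$, and take coordinates in $T_x\Omega$ whose first vector $\mathbf e_1$ points towards $x'$. For $|\varrho-r|\leq w$ and $y=\exp_x(\varrho\theta)$, put $p=\cos\varrho\cos e$ and $q=\sin\varrho\sin e$.

On a sphere we may assume $e\leq\pi/2$, after replacing $s$ by $\bar s$. We set
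\[
F(\theta)=\cos\dist(x',y)-\cos r'=p+q\theta_1-\cos r'.
\]
On a projective space with $1<m<D$, the law of cosines (see \cite{Brehm}) allows us to set
\[
F(\theta)=\cos^2\dist(x',y)-\cos^2r'=(p+q\theta_1)^2+q^2(\theta_2^2+\dots+\theta_m^2)-\cos^2r'.
\]
In both cases, comparing the values at $\mathbf e_1$ and $\mathbf e_D$ gives $\|F\|_\infty\geq ce$. Also $|F(\mathbf e_1)|\geq c|\varrho-r'|-e$. Hence $\|F\|_\infty\geq c\delta$, whereas $|F(\theta)|\leq w$ when $y\in U_s(w)$.

For a polynomial $F$ of degree at most two on $\S^{D-1}$, the set $\{|F|\leq\varepsilon\|F\|_\infty\}$ has measure $O(\varepsilon^{1/4})$. Indeed, this follows from the Remez inequality for trigonometric polynomials, applied on each great circle through a maximum point of $|F|$. Integrating in $\varrho$ proves \eqref{eq:shells}. On $\RP^D$, lift both shells to the sphere and apply the spherical case to the four resulting pairs of shells. For each pair the value of $\delta$ is at least $\delta(t,s)$.

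Only pairs $y,y'$ separated by both balls contribute to $Q(\chi_t,\chi_s)$. If $\dist(y,y')\leq w$, then $y\in U_t(w)\cap U_s(w)$. Otherwise $\dist(y,y')\geq\max(w,|\dist(x,y)-r|)$. By \eqref{eq:shells} and \eqref{eq:loc},
\[
|Q(\chi_t,\chi_s)|\leq CNw(w/\delta)^{1/4}+CS(h/w)^\gamma.
\]
For $\delta\geq h$, take $w=h(\delta/h)^{1/10}$. For $\delta<h$, use (1).
\end{proof}

Given $c_0$, we fix a constant $A_0$ so large that, for $t,s\in T_0$,
\begin{equation}\label{eq:rho}
|Q(\chi_t,\chi_s)|\leq S(\log N)^{-2}\quad\text{whenever}\quad\delta(t,s)\geq\rho\coloneqq h(\log N)^{A_0}.
\end{equation}
For a level $u\asymp\sqrt{S\log N}$ and $t\in T_0$, define
\[
b_t=\frac u{\sigma_t},\qquad\lambda_t=\frac u{\sigma_t^2},\qquad Z_t=\lambda_t(X_t-u),\qquad p(t)=\frac{e^{-b_t^2/2}}{\sqrt{2\pi}\,b_t}.
\]

\begin{lemma}\label{lem:tilt}
Fix $k\geq1$ and $C_0>0$. Let $t_1,\dots,t_k\in T_0$ satisfy $\delta(t_i,t_j)\geq\rho$ for $i\neq j$. Put $f_i=\lambda_{t_i}\chi_{t_i}$ and $f=\sum_if_i$. Let $g$ be real, with $\|g\|_\infty\leq S^{-1/10}$ and $V(g)\leq(\log N)^{C_0}$. Then, for all $\mathbf y\in\R^k$,
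\[
\E\bigl(e^{X(g)};\ Z_{t_i}>y_i\text{ for all }i\bigr)=\Theta\,e^{Q(f,g)+V(g)/2}\prod_ip(t_i)e^{-y_i},
\]
where $\Theta\leq C$. Moreover, $\Theta\to1$ uniformly if all $|y_i|$ and $|Q(f_i,g)|$ are at most $C_0$.
\end{lemma}

\begin{proof}
Write $b_i=b_{t_i}\asymp\sqrt{\log N}$ and $Z=(Z_{t_i})_i=(X(f_i)-b_i^2)_i$. By \eqref{eq:rho}, the matrix $\Sigma=(Q(f_i,f_j))$ equals $\operatorname{diag}(b_i^2)+O(1/\log N)$. Lemma \ref{lem:laplace} gives
\[
\E e^{X(f+g)}=(1+o(1))\exp\Bigl(\tfrac12\sum_ib_i^2+Q(f,g)+\tfrac12V(g)\Bigr).
\]
Let $\widetilde\E$ refer to the probability measure with density proportional to $e^{X(f+g)}$. Then
\[
\Theta=(1+o(1))\,\widetilde\E\phi(Z-\mathbf y)\prod_i\sqrt{2\pi}\,b_i,\qquad\phi(z)=\prod_ie^{-z_i}\one_{\{z_i>0\}}.
\]

Let $G$ be a Gaussian vector with covariance $\Sigma$ and means $Q(f_i,f+g)-b_i^2$. Apply Lemma \ref{lem:laplace} to $f+g+\mathrm i\sum_j\xi_jf_j$. It shows that, for $|\xi|\leq\log N$, the characteristic functions of $Z$ under $\widetilde\E$ and of $G$ differ by $O(S^{-1/20})$. By Fourier inversion, every fixed Schwartz function $\phi_0$ satisfies
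\[
\widetilde\E\phi_0(Z-\mathbf y)=\E\phi_0(G-\mathbf y)+O((\log N)^{-k}),
\]
uniformly in $\mathbf y$. The density of $G$ is at most $(1+o(1))\prod_i(\sqrt{2\pi}\,b_i)^{-1}$, which has order $(\log N)^{-k/2}$. When the means are bounded, this is an asymptotic equality on bounded sets. To conclude, bound $\phi$ above and below by nonnegative Schwartz functions whose integrals are arbitrarily close to $\int\phi=1$.
\end{proof}

\section{The size of the discrepancy. Proof of Theorem \ref{th:lln}}\label{sec:lln}

The integral $\int|\dist(x,y)-\dist(x,y')|\dd x$ is a continuous function of $\dist(y,y')$. It is positive away from zero and has positive derivative at zero. Therefore
\[
\int_\Omega\int_0^\ell\Var(N_{B(x,r)})\dd r\dd x\geq c\iint|K(y,y')|^2\dist(y,y')\dd y\dd y'\geq cS.
\]
The last step holds because $|K|\leq N$, so that at least half of the mass of $|K(y,\cdot)|^2$ lies outside $B(y,ch)$. Since $\sigma_t^2\leq CS$ everywhere, we have $\sigma_t^2\geq cS$ on a set of measure at least $c$.

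Let $I(u)$ be the left-hand side of the equation for $u_N$, with $u$ in place of $u_N$. It is continuous and strictly decreasing, and
\[
cN^{1+1/D}e^{-Cu^2/S}\leq I(u)\leq CN^{1+1/D}e^{-cu^2/S}.
\]
Thus $u_N$ exists, is unique, and has order $\sqrt{S\log N}$.

Choose $c_0$ with $u_N^2\geq24c_0S\log N$. For a large constant $M$, put $u_\pm=u_N(1\pm M\log\log N/\log N)$. Since $u_N^2/\sigma_t^2\geq c\log N$ for every $t$,
\begin{equation}\label{eq:Ipm}
I(u_+)\leq(\log N)^{-cM},\qquad I(u_-)\geq(\log N)^{cM}.
\end{equation}
Outside $T_0$ the exponential in $I(u_\pm)$ is at most $N^{-3}$.

\emph{Upper bound.} By \eqref{eq:bracket}, the supremum of $X_t$ exceeds its maximum on a $(1/N)$-net by $O(1)$. Join each point of this net to a nearest point of an $\eta$-net $\mathcal N$, where $\eta=h(\log N)^{-2}$. By Lemma \ref{lem:cov}(2), \eqref{eq:chernoff} and a union bound, all the corresponding increments are at most
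\[
C\sqrt{N\eta\log N}=O(u_N/\log N)
\]
with probability tending to one. The quantity $u_+^2/\sigma_t^2$ varies by $o(1)$ within distance $\eta$ of a point of $T_0$. Hence \eqref{eq:chernoff}, with $v=\max(\sigma_t^2,c_0S)$, gives
\[
\Prob\Bigl(\max_{t\in\mathcal N}X_t>u_+\Bigr)\leq C(\log N)^{2D+2}I(u_+)+o(1).
\]
This tends to zero if $M$ is large.

\emph{Lower bound.} Take $u=u_-$. Choose points of the compact set $T_0$ successively. At each step, maximize $\sigma_t$ among the points at $\delta$-distance at least $\rho$ from all earlier choices. This produces a finite set $\mathcal S$. Every $t\in T_0$ is within $\delta$-distance $\rho$ of some $s\in\mathcal S$ with $\sigma_s\geq\sigma_t$. By \eqref{eq:Ipm},
\[
\sum_{s\in\mathcal S}p(s)\geq c(\log N)^{-A_0(D+1)-1/2}\,I(u_-)\longrightarrow\infty
\]
if $M$ is large. Let $R$ be the number of $s\in\mathcal S$ with $X_s>u_-$. Lemma \ref{lem:tilt}, with $g=0$ and $k=1,2$, shows that $\E R\to\infty$ and $\E R(R-1)\leq(1+o(1))(\E R)^2$. By Chebyshev's inequality, $\Prob(R=0)\to0$. \qed

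\section{The limit law. Proof of Theorem \ref{th:gumbel}}\label{sec:gumbel}

Fix $y\in\R$ and define the level $u=u(y)=\sigma_*b_*$ by
\[
b_*^2/2=(1+1/D)\log N+D\log\log N+y.
\]
Let $J\subset(0,\ell)$ be a closed interval centered at $r_*$, and let $J'$ be the concentric interval of half the length. Write $T_J$ and $T_{J'}$ for the sets of signed balls with radii in these intervals. Choose $c_0$ so that $T_J\subset T_0$.

Outside $T_{J'}$ we have $\sigma_t^2\leq(1-c)\sigma_*^2$, by \eqref{eq:surface} and Lemma \ref{lem:cov}(1). The upper bound argument of Section \ref{sec:lln}, applied to these balls only, gives
\begin{equation}\label{eq:outside}
\Prob\Bigl(\sup_{t\notin T_{J'}}X_t>u\Bigr)\longrightarrow0.
\end{equation}

High values near $t\in T_J$ occur in clusters whose diameter has order
\[
\epsilon_t=\frac1{\lambda_t^2Na(r)}=(1+o(1))\frac{\beta h}{b_t^2}\asymp\frac h{\log N}.
\]
Let $\nu$ be the measure on $T_J$ with density $\epsilon_t^{-D-1}$ with respect to Riemannian volume in $x$, Lebesgue measure in $r$ and counting measure in $\varsigma$. By \eqref{eq:surface}, $b_t^2=b_*^2a(r_*)/a(r)+o(1)$. Laplace's method yields
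\begin{equation}\label{eq:mass}
\int_{T_J}p\dd\nu=(1+o(1))\frac{\omega|\Omega|}{(\beta h)^{D+1}}\Bigl(\frac{2a(r_*)}{|a''(r_*)|}\Bigr)^{1/2}b_*^{2D}e^{-b_*^2/2}\longrightarrow\kappa e^{-y}.
\end{equation}
The integral over $T_J\setminus T_{J'}$ tends to zero.

For $z=(\xi,\tau)\in T_x\Omega\times\R$, put $t+z=(\exp_x\xi,r+\tau,\varsigma)$ and $|z|=|\xi|+|\tau|$.

\begin{lemma}\label{lem:local}
The following hold uniformly for $t\in T_J$.
\begin{enumerate}
\item For bounded $z,z'$, we have $\lambda_t^2V(\chi_{t+\epsilon_tz}-\chi_{t+\epsilon_tz'})=\|z-z'\|+o(1)$.
\item If $s\in T_J$, $\delta(s,t)<\rho$ and $v=\lambda_t^2V(\chi_s-\chi_t)$, then
\[
\lambda_t^2Q(\chi_t,\chi_s-\chi_t)=-v/2+o(1),\qquad v\geq c\min(|s-t|/\epsilon_t,\log N).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In polar coordinates $\exp_x(\varrho\theta)$, the ball of $t+z$ is described by
\begin{equation}\label{eq:graph}
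\varrho<r+\tau+\xi\cdot\theta+O(|z|^2).
\end{equation}
Let $|z|,|z'|\leq w\leq h$ and $g=\chi_{t+z}-\chi_{t+z'}$. Then $\|g\|_1=a(r)\|z-z'\|+O(w^2)$, and $g$ is supported in $U_t(w)$. Splitting at distance $Rh$, with $R=(h/w)^{1/D}$, shows that
\[
\sup_{y'}\int_{U_t(w)}|K(y',\cdot)|^2\leq CN^2w(Rh)^{D-1}+CN/R\leq CN(w/h)^{1/D}.
\]
Since $V(g)=N\|g\|_1-\iint|K|^2\,g\otimes g$, we get
\begin{equation}\label{eq:poisson}
V(g)=N\|g\|_1\bigl(1+O((w/h)^{1/D})\bigr).
\end{equation}
This proves (1).

If $\delta(s,t)<\rho$, then $\sigma_t^2-\sigma_s^2=o(S/\log N)$ by \eqref{eq:surface}. Hence
\begin{equation}\label{eq:drift}
-2Q(\chi_t,\chi_s-\chi_t)=V(\chi_s-\chi_t)+o(S/\log N),
\end{equation}
which is the first assertion of (2). For the second, we must show that $V(\chi_s-\chi_t)\geq cN\min(|s-t|,h)$. This follows from \eqref{eq:poisson} if $|s-t|\leq c_1h$, with $c_1$ small. It follows from Lemma \ref{lem:cov}(3) if $\delta(s,t)\geq Mh$, with $M$ large. In the two remaining cases, either $s$ or $\bar s$ equals $t+z$ with $|z|\leq Mh$. Let $A$ and $A'$ be the balls of $t$ and $t+z$.

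Suppose first that $s=t+z$ and $|z|\geq c_1h$. We have
\[
-Q(\chi_t,\chi_s-\chi_t)=\int_{A\setminus A'}\int_{A^c}|K|^2+\int_{A'\setminus A}\int_A|K|^2.
\]
Replace $z$ by $(c_1/M)z$. By \eqref{eq:graph}, both $A\setminus A'$ and $A'\setminus A$ shrink, up to sets of volume $O(h^2)$. So the right-hand side increases by at most $O(Nh^2)$. After the replacement it is at least $cS$, by \eqref{eq:poisson} and \eqref{eq:drift}. Another use of \eqref{eq:drift} gives $V(\chi_s-\chi_t)\geq cS$.

Suppose next that $\bar s=t+z$. Then
\[
V(\chi_s-\chi_t)=V(\one_A+\one_{A'})\geq\sigma_s^2+\sigma_t^2-2\int_{A\setminus A'}\int_{A'\setminus A}|K|^2.
\]
Since $\vol(A\setminus A')=O(h)$, pairs at distance at least $h^{1/2}$ contribute $o(S)$, by \eqref{eq:loc}. By \eqref{eq:graph}, a point of $A\setminus A'$ within $h^{1/2}$ of $A'\setminus A$ lies in $U_t(Ch^{3/2})$. So the other pairs contribute $O(Nh^{3/2})=o(S)$.
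\end{proof}

The next lemma identifies the size of a cluster. For $t\in T_J$, put
\[
\mathcal V_t=\nu\{s\in T_J:\delta(s,t)<\rho,\ X_s>u\}.
\]

\begin{lemma}\label{lem:sojourn}
Fix $k$. For each $N$, let $t_1,\dots,t_k\in T_{J'}$ have mutual $\delta$-distances at least $3\rho$. Conditionally on $X_{t_i}>u$ for all $i$, the vector $(\mathcal V_{t_i})_i$ converges in law to $k$ independent copies of the variable $\mathcal V$ in \eqref{eq:H}. Moreover, $\mathcal V<\infty$ almost surely.
\end{lemma}

\begin{proof}
Write $\Prob^*$ for the conditional probability and $g_{i,z}=\lambda_{t_i}(\chi_{t_i+\epsilon_{t_i}z}-\chi_{t_i})$. Apply Lemma \ref{lem:tilt} with $y_i\geq0$ and with $g$ a fixed finite linear combination of the $g_{i,z}$. Covariances between terms with different indices $i$ tend to zero, by \eqref{eq:rho}. The others are given by Lemma \ref{lem:local} and polarization.

By the continuity theorem for moment generating functions, the overshoots $Z_{t_i}$ and the fields $X(g_{i,z})$ converge under $\Prob^*$, jointly in finite-dimensional distributions. The limits are independent copies of $\mathcal E$ and of $W(z)-\|z\|/2$.

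Let $\mathcal V_{t_i}^M$ be the part of $\mathcal V_{t_i}$ that comes from $s=t_i+\epsilon_{t_i}z$ with $|z|\leq M$. On this region the density of $\nu$ in the variable $z$ tends to one, and $X_s>u$ means $Z_{t_i}+X(g_{i,z})>0$. By dominated convergence, all joint moments of the bounded variables $\mathcal V^M_{t_i}$ converge to those of the corresponding truncations of independent copies of $\mathcal V$.

To remove the truncation, let $\delta(s,t_i)<\rho$, and put $g=\frac12\lambda_{t_i}(\chi_s-\chi_{t_i})$ and $v=4V(g)$. If $X_s>u$, then $Z_{t_i}>v/8$ or $X(g)>-v/16$. In the notation of Lemma \ref{lem:tilt}, we have $Q(f,g)=-v/4+o(1)$. Therefore
\[
\Prob^*(X_s>u)\leq Ce^{-v/8}+Ce^{v/16-v/4+v/8}\leq Ce^{-v/16}.
\]
The lower bound for $v$ in Lemma \ref{lem:local}(2) now gives
\[
\E^*(\mathcal V_{t_i}-\mathcal V_{t_i}^M)\leq Ce^{-cM}+(\log N)^CN^{-c}.
\]
In particular, the truncations of $\mathcal V$ have bounded means. Letting $M\to\infty$ proves both assertions.
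\end{proof}

We also need to control oscillations inside a cluster. For $0<\alpha<1$ and $t\in T_{J'}$, put
\[
\mathcal B_t=\{s:|s-t|\leq\alpha h/\log N\},\qquad O_t=\lambda_t\sup_{s\in\mathcal B_t}|X_s-X_t|.
\]

\begin{lemma}\label{lem:osc}
There are $c,C>0$, independent of $\alpha$ and $y$, such that for all large $N$, all $w\geq0$ and all $\zeta\geq\sqrt\alpha$,
\[
\Prob(Z_t>-w,\ O_t>\zeta)\leq Cp(t)\exp\bigl(w-c\zeta/\sqrt\alpha\bigr).
\]
\end{lemma}

\begin{proof}
Let $\eta_j=2^{-j}\alpha h/\log N$, and stop at the first $j$ for which $N\eta_j\leq2S^{1/4}$. By \eqref{eq:bracket}, passing to the finest of the $\eta_j$-nets introduces an error $O(\lambda_tS^{1/4})=o(1)$ in the bound for $O_t$. Join each relevant point of that net to $t$ through successive nearest points of the coarser nets. At level $j$ there are $O(2^{j(D+1)})$ links $(s,s')$, each of length $O(\eta_j)$.

For such a link let $g=\pm(\chi_s-\chi_{s'})/\sqrt{N\eta_j}$. Then $\|g\|_\infty\leq S^{-1/10}$. By Lemma \ref{lem:cov}(2), both $V(g)$ and $|Q(\lambda_t\chi_t,g)|$ are bounded. Lemma \ref{lem:tilt} gives $\E(e^{|X(g)|};Z_t>-w)\leq Cp(t)e^w$. Since $\lambda_t\sqrt{N\eta_j}\asymp2^{-j/2}\sqrt\alpha$, we obtain
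\[
\Prob\bigl(Z_t>-w,\ \lambda_t|X_s-X_{s'}|>2^{-j/4}\zeta/20\bigr)\leq Cp(t)\exp\bigl(w-c2^{j/4}\zeta/\sqrt\alpha\bigr).
\]
Summing over all links proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gumbel}]
We first find the law of the maximum over a random sample of balls, and then show that a dense sample detects the supremum.

\emph{Step 1.} Fix $\mu>0$. Let $\Pi$ be an independent Poisson process on $T_J\times[0,\mu]$ with intensity $\nu\otimes\operatorname{Leb}$. Call $(t,w)\in\Pi$ a \emph{leader} if $X_t>u$ and there is no $(s,w')\in\Pi$ with $w'<w$, $\delta(s,t)<\rho$ and $X_s>u$. Let $R$ be the number of leaders. Then $R=0$ exactly when $X_t\leq u$ at all points of $\Pi$.

Distinct leaders are at $\delta$-distance at least $\rho$. By the Mecke formula, the $k$th factorial moment of $R$ is an integral over $k$-tuples with this separation. By Lemma \ref{lem:tilt}, the integrand is at most $C\prod_ip(t_i)$. We have $\int_{\delta(s,t)<3\rho}p(s)\dd\nu(s)\to0$ uniformly in $t$. Together with \eqref{eq:mass}, this allows us to discard the tuples with two entries closer than $3\rho$, and those with an entry outside $T_{J'}$. For the others, the integrand is
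\[
\E\Bigl(e^{-\sum_iw_i\mathcal V_{t_i}};\ X_{t_i}>u\text{ for all }i\Bigr)=\Bigl(\prod_i\E e^{-w_i\mathcal V}+o(1)\Bigr)\prod_ip(t_i),
\]
uniformly, by Lemmas \ref{lem:tilt} and \ref{lem:sojourn}. So the factorial moments converge to those of a Poisson variable, and
\begin{equation}\label{eq:void}
\Prob(R=0)\longrightarrow\exp\bigl(-\kappa\mathcal H^{(\mu)}e^{-y}\bigr),\qquad\mathcal H^{(\mu)}=\int_0^\mu\E e^{-w\mathcal V}\dd w.
\end{equation}
As $\mu\to\infty$, $\mathcal H^{(\mu)}$ increases to $\mathcal H_D\in(0,\infty]$. Hence
\begin{equation}\label{eq:limsup}
\limsup_N\Prob(\Disc\leq u(y))\leq\exp(-\kappa\mathcal H_De^{-y}).
\end{equation}

\emph{Step 2.} Let $\mathcal N$ be a maximal $(\alpha h/\log N)$-separated subset of $T_{J'}$. The sets $\mathcal B_t$ with $t\in\mathcal N$ cover $T_{J'}$, and $\nu(\mathcal B_t)\asymp\alpha^{D+1}$. By \eqref{eq:mass}, $\sum_{t\in\mathcal N}p(t)\leq C\alpha^{-D-1}e^{-y}$.

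Fix $0<\zeta\leq1$. Call $t\in\mathcal N$ \emph{rough} if $\sup_{\mathcal B_t}X>u$ and $O_t>\zeta$. In that case there is an integer $n\geq1$ with $O_t>n\zeta$ and $Z_t>-(n+1)\zeta$. For small $\alpha$, Lemma \ref{lem:osc} and summation in $n$ give
\begin{equation}\label{eq:rough}
\Prob(\text{some }t\in\mathcal N\text{ is rough})\leq C\alpha^{-D-1}e^{-c\zeta/\sqrt\alpha}e^{-y}.
\end{equation}

First take $\zeta=1$ and a fixed small $\alpha$. If $\sup_{\mathcal B_t}X>u$ and $t$ is not rough, then $Z_t>-1$. By \eqref{eq:outside}, \eqref{eq:rough} and Lemma \ref{lem:tilt}, $\limsup_N\Prob(\Disc>u(y))\leq Ce^{-y}$, with $C$ independent of $y$. Comparison with \eqref{eq:limsup} for large $y$ shows that $\mathcal H_D<\infty$.

Now let $\zeta$ be arbitrary. Uniformly on $T_J$ we have $\lambda_t(u(y+3\zeta)-u(y))\geq3\zeta-o(1)$. Suppose that $X_s>u(y+3\zeta)$ for some $s\in\mathcal B_t$, and that $t$ is not rough. Then $X>u(y)$ on all of $\mathcal B_t$. Given the point process, $\Pi$ misses $\mathcal B_t\times[0,\mu]$ with probability at most $\exp(-c\mu\alpha^{D+1})$. Therefore
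\[
\limsup_N\Prob\bigl(\Disc>u(y+3\zeta),\ R=0\bigr)\leq C\alpha^{-D-1}e^{-c\zeta/\sqrt\alpha}e^{-y}+e^{-c\mu\alpha^{D+1}}.
\]
Let $\mu\to\infty$ and then $\alpha\to0$. By \eqref{eq:void},
\[
\liminf_N\Prob(\Disc\leq u(y+3\zeta))\geq\exp(-\kappa\mathcal H_De^{-y}).
\]
Since $y$ and $\zeta$ are arbitrary, this and \eqref{eq:limsup} prove the theorem.
\end{proof}

\section{The variance of the projective ensemble. Proof of Theorem \ref{th:proj}}\label{sec:proj}

Here $h=\sqrt{\pi/L}\,(1+O(1/L))$ and $|K(x,y)|^2\leq N^2e^{-L\dist(x,y)^2}$, so \eqref{eq:loc} holds. The leading term of the variance is known; see \cite{AZ} for $d=1$ and \cite{CE} for general Bergman kernels. We need an error term, which we take from an exact formula.

\begin{lemma}
Let $n=L+d$ and $q=\sin^2r$. If $Y,Y'$ are independent binomial variables with parameters $n$ and $q$, then
\[
\Var(N_{B(x,r)})=\frac12\,\E\left|\binom Yd-\binom{Y'}d\right|.
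\]
\end{lemma}

\begin{proof}
Take $x=[1:0:\dots:0]$. The variance equals $\tr(G-G^2)$, where $G$ is the compression of $\one_{B(x,r)}$ to the polynomials of degree $L$. By invariance under the diagonal unitary group, $G$ is diagonal in the monomial basis.

For $d\leq i\leq n$, there are $\binom{i-1}{d-1}$ monomials of degree $i-d$ in the last $d$ variables. Under the probability density proportional to the squared modulus of any of them, $\sin^2\dist(x,\cdot)$ has the beta distribution with parameters $i$ and $n-i+1$. So the eigenvalue is $\Prob(Y\geq i)$, and
\[
\tr(G-G^2)=\sum_{i=d}^n\binom{i-1}{d-1}\Prob(Y'<i\leq Y)=\E\left(\binom Yd-\binom{Y'}d\right)_+.\qedhere
\]
\end{proof}

Let $q$ range over a compact subset of $(0,1)$. Taylor expansion at $nq$ gives
\[
\E\left|\binom Yd-\binom{Y'}d\right|=\frac{(nq)^{d-1}}{(d-1)!}\,\E|Y-Y'|+O(n^{d-1}).
\]
By the $L^1$ form of the Berry--Esseen theorem, $\E|Y-Y'|=2\sqrt{nq(1-q)/\pi}+O(1)$. Hence
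\[
\Var(N_{B(x,r)})=\frac{L^{d-1/2}\sin^{2d-1}r\cos r}{\sqrt\pi\,(d-1)!}\bigl(1+O(L^{-1/2})\bigr)=\frac{Nh\,a(r)}{2\pi}\bigl(1+O(h)\bigr).
\]
This proves Theorem \ref{th:proj}. \qed

\section{The variance of jittered sampling. Proof of Theorem \ref{th:compare}}\label{sec:jitter}

Let $c_D=\Gamma(D/2)/(\sqrt\pi\,\Gamma((D+1)/2))$ be the mean of $|\theta_1|$ over $\S^{D-1}$.

\begin{proposition}\label{prop:jitter}
Let $\mathcal C$ be the Voronoi cell of a lattice of covolume one in $\R^D$, and let $Y,Y'$ be independent and uniform in $\mathcal C$. On every $\Omega$ there is a jittered sampling, defined for all large $N$, that obeys the surface law with $\beta=\frac12c_D\,\E|Y-Y'|$.
\end{proposition}

\begin{proof}
\emph{The partition.} Put $w=h^{1/2}$. Cover $\Omega$ by the balls $B_i$ of radius $w$ centered at a maximal $w$-separated set, and let $E_i=B_i\setminus\bigcup_{j<i}B_j$. The set $\Sigma=\bigcup_i\partial B_i$ is connected, because $D\geq2$ and intersecting balls $B_i,B_j$ have intersecting boundaries.

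On the double of $B_i$, a radial change of normal coordinates gives a chart that preserves Riemannian volume and is $(1+O(h))$-bi-Lipschitz. In this chart place the lattice tiling by translates of $h\mathcal C$, with a uniform random shift and rotation, independently for each $i$. Choose $C_1$ so that balls of radius $C_1h$ have volume at least $1/N$. Keep as cells the tiles that lie in $E_i$ at distance at least $C_1h$ from $\Sigma$. Each has volume $1/N$.

The uncovered set contains the $C_1h$-neighborhood of $\Sigma$ and lies in an $O(h)$-neighborhood of it. We divide it by the spanning tree method of \cite{GL}. Split it according to the nearest point of a maximal $2C_1h$-separated subset of $\Sigma$. The pieces have diameter $O(h)$ and volume at least $1/N$. Joining two pieces when their centers are within $4C_1h$ gives a connected graph. Choose a rooted spanning tree and work from the leaves. Add to each piece the remainders of its children, set aside a remainder of volume less than $1/N$ inside the piece itself, and cut the rest into cells of volume $1/N$. The total volume is a multiple of $1/N$, so nothing remains at the root. All cells have diameter $O(h)$.

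\emph{The variance.} Let $A=B(x,r)$ and $t=(x,r,1)$, with $r$ in a compact subset of $(0,\ell)$. For a given partition, $\Var(N_A)$ is $N^2$ times the measure of the pairs in $A\times A^c$ that share a cell. Let $\Xi_i$ be $N^2$ times the measure of the pairs in $(A\cap E_i)\times A^c$ that share a tile of the $i$th tiling. Only $O(w^{1-D})$ balls $B_i$ come within $O(h)$ of $\partial A$.

For each of these, the points within $O(h)$ of both $\partial B_i$ and $\partial A$ have volume $O(hw^{D-1}(h/w)^{1/4})$. This follows from the proof of \eqref{eq:shells}, in polar coordinates about the center of $B_i$, because there $|F(\mathbf e_1)-F(-\mathbf e_1)|\geq cw$. Hence
\[
\Var(N_A)=\sum_i\Xi_i+O(Sh^{1/8}).
\]

Let $\phi(|z|)$ be the rotational average of the density of $Y-Y'$. It is Lipschitz and compactly supported. Two points $y,y'$ share a tile with probability $\phi(\dist(y,y')/h)+O(h)$, and never do so if their distance exceeds $Ch$. Flattening $\partial A$ at scale $h$ gives
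\[
\sum_i\E\Xi_i=Sa(r)\int_{\R^D}\phi(|z|)(z_1)_+\dd z+O(Sh)=\beta Sa(r)+O(Sh).
\]

The $\Xi_i$ are independent and bounded by $CSw^{D-1}$. By Hoeffding's inequality, their sum is within $Sh^{1/8}$ of its mean except with probability $2\exp(-ch^{-1/4})$, and this last bound is uniform over all balls. So some choice of the tilings has this property for all balls of a $(1/N)$-net. Lemma \ref{lem:cov}(2) then gives \eqref{eq:surface} for that choice.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:compare}]
(1) On the unit sphere, $c_2=2/\pi$ and $Nh\,a(r_*)=\sqrt{\pi N}$. By \eqref{eq:graph}, uniformly for $r$ near $r_*$,
\begin{align*}
\int_{\S^2}\Var(N_{B(x,r)})\dd x&=\frac12\iint|K(y,y')|^2\vol\bigl(B(y,r)\triangle B(y',r)\bigr)\dd y\dd y'\\
&=(1+o(1))\frac{a(r)}\pi\iint|K(y,y')|^2\dist(y,y')\dd y\dd y'.
\end{align*}
The last integral is the sum, over the cells, of the mean distance between two independent points of the cell. By the Riesz rearrangement inequality, a disc minimizes this mean among planar sets of given area. For a disc of area $h^2$ it equals $128h/(45\pi^{3/2})$. Each cell lies in an area preserving, almost isometric chart. So the average variance is at least $(\beta_0-o(1))Nh\,a(r)$, where $\beta_0=128/(45\pi^{5/2})$.

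All variances are $O(S)$. Hence, for every $\varepsilon>0$, the variance exceeds $(\beta_0-\varepsilon)\sqrt{\pi N}$ on a set of pairs $(x,r)$ whose measure is bounded below. The definition of $u_N$ now gives
\[
u_N^2\geq(3-o(1))\beta_0\sqrt{\pi N}\log N=\Bigl(\frac{128}{15\pi^2}-o(1)\Bigr)\sqrt N\log N,
\]
and Theorem \ref{th:lln} applies.

(2) Write $d=4j+i$ with $j\geq1$ and $0\leq i\leq3$. Apply Proposition \ref{prop:jitter} to the lattice $E_8^{\,j}\oplus\mathbb Z^{2i}$. The Voronoi cell of $E_8$ has second moment $929/1620$ \cite[Chapter 21]{CS}. Thus
\[
\pi\,\E|Y-Y'|^2=\pi\Bigl(\frac{929}{810}\,j+\frac i3\Bigr)\leq3.604j+1.048i<d-\frac14.
\]
The inequality $\Gamma(d+1/2)/\Gamma(d)>\sqrt{d-1/4}$ \cite{Watson} gives $\pi c_D^2<1/(d-1/4)$. By the Cauchy--Schwarz inequality,
\[
(2\pi\beta)^2\leq\pi^2c_D^2\,\E|Y-Y'|^2<1.
\]
By Theorems \ref{th:gumbel} and \ref{th:proj}, the ratio of the two discrepancies converges in probability to $\sqrt{2\pi\beta}<1$.
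\end{proof}

\end{document}
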